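# Random Logistic Koopman Dictionaries: Size Thresholds for Uniform Approximate Closure in the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman model replaces a nonlinear system by a linear one acting on a dictionary of functions. Johnson, Balakrishnan and Yeung argued, by sampling parameters at random, that the uniform closure error of State-Inclusive Logistic Lifting (SILL) dictionaries decays exponentially in the number $m$ of measurements. We determine how large a random SILL dictionary must be for this error to be small. Throughout, the error is the largest residual of any dictionary function on all of $\mathbb R^m$, and the vector field is a linear combination of conjunctive logistic functions.

In the original sampling model the error does not tend to zero at any dictionary size, provided the entries of the Koopman matrix are $o(2^m)$. We then normalize the weights of the field and confine all absolute steepnesses to a fixed interval $[\beta a,a]$ with $\beta>0$. For a fixed small worst-case error, the number of random functions needed is $2^{m+O(\log^2m)}$ with random signs, $\exp(m^{1-\beta+o(1)})$ with positive signs and $\beta<1$, and polynomial in $m$ with positive signs and $\beta=1$. These three lower bounds allow any matrix. The upper bounds use entries of modulus at most $2$.

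## 1 Introduction

The Koopman generator describes a nonlinear system through its linear action on functions of the state. Extended dynamic mode decomposition [4] and its continuous-time variants restrict this action to a finite dictionary. The resulting model is useful when the time derivative of each dictionary function is close to the span of the dictionary. This property is called closure.

Johnson and Yeung [3] proposed dictionaries built from products of logistic functions. Johnson, Balakrishnan and Yeung [1] studied their closure in two steps, and extended the argument to mixed dictionaries in [2]. The first step replaces a product of two dictionary functions by a single one. The second draws the parameters independently from an interval $[-a,a]$ and observes that each logistic factor has mean $1/2$. They conclude that the uniform closure error falls exponentially as the steepness and the number of measurements grow. They also ask how many measurements a model should use.

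Random dictionaries have been studied elsewhere in Koopman learning. DeGennaro and Urban [5] use random kernel features. Čukarska et al. [6] prove mean-square convergence of generator models with sampled ReLU features for a fixed system.

In approximation theory, Rahimi and Recht [7] bound the uniform error for a mixture of features in terms of its mixing density. For a product of $m$ one-dimensional mixtures, this bound is generally exponential in $m$. Fu and Wang [8] obtain optimal Sobolev rates for random sigmoidal ridge features. Yehudai and Shamir [9] and Hsu et al. [10] prove mean-square lower bounds in high dimension. To our knowledge, no earlier work determines how the size of a uniformly closed random dictionary depends on the dimension.

We show that the decay proposed in [1] fails in that paper's sampling model, and we find the sizes at which it can be recovered. The answer depends on the signs of the steepnesses and on the ratio of the smallest to the largest. With positive steepnesses, subexponentially many random functions reach any fixed accuracy. The upper bounds adapt an idea from population recovery, due to Moitra and Saks [11] and sharpened by Polyanskiy, Suresh and Wu [12]: pass to a dual problem and bound it by complex interpolation.

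Section 2 defines the closure problem and Section 3 fixes notation. Section 4 describes the random dictionaries. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 The Koopman Generator Closure Problem

Let the measurements $y\in\mathbb R^m$ evolve by $\dot y=F(y)$. The generator sends a function $g$ to $\dot g=F\cdot\nabla g$. A Koopman model consists of a vector $\psi$ of dictionary functions and a real square matrix $K$.

**Definition 1.** The *uniform closure error* of the model is
$$B(\psi,K,F)=\sup_{y\in\mathbb R^m}\ \max_p\ \big|\dot\psi_p(y)-(K\psi(y))_p\big| .$$

This is the bounding constant of [1, Definition 2], taken row by row as in the analysis there. The final estimate of [1] omits finitely many hyperplanes from $\mathbb R^m$. The residual is continuous, so omitting them does not change the supremum.

Our problem is to find how many randomly drawn functions $\psi$ must contain before some $K$ makes $B$ small.

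## 3 Notation

We use the following conventions.

1. The index $i$ runs over the $m$ measurements. The indices $j,l$ run over the $N$ logistic dictionary functions. This count is called $N_L$ in [1].
2. The parameters $a>0$ and $0<\beta\le1$ are fixed. Positive constants $c,C$ depend only on them and may change between lines. We write $f\asymp g$ when $cg\le f\le Cg$.
3. The target error is $e^{-\ell}$. We put $\tau=\ell/m$ and $L=\log(m/\ell)$. We always assume $\ell_0\le\ell\le\tau_0m$, where $\ell_0$ is large and $\tau_0$ is small, both depending only on $a,\beta$.
4. *With high probability* means with probability tending to $1$ as $m\to\infty$. Both $\ell$ and $N$ may depend on $m$.
5. We write $X=[-\infty,\infty]^m$. The norm $\|\cdot\|$ is the supremum norm for functions and total variation for real signed measures. The integral of $g$ against $\nu$ is $\nu(g)$, and $\delta_y$ is a point mass.

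## 4 The Random SILL Dictionary

Let $\lambda(t)=1/(1+e^{-t})$. For a steepness $\alpha$ and a center $\mu$, put $\theta=(\alpha,\mu)$ and $\lambda_\theta(y)=\lambda(\alpha(y-\mu))$. Given parameters $\theta_{ji}=(\alpha_{ji},\mu_{ji})$, write $\lambda_{ji}=\lambda_{\theta_{ji}}$ and
$$\Lambda_j(y)=\prod_{i=1}^m\lambda_{ji}(y_i),\qquad \psi=(1,y^T,\Lambda_1,\dots,\Lambda_N)^T .$$
Each *conjunctive logistic function* $\Lambda_j$ with nonzero steepnesses has supremum $1$, so $B$ cannot be reduced by rescaling. The vector fields analyzed in [1] are
$$F_i=\sum_{j=1}^N w_{ij}\Lambda_j. \tag{1}$$
For these fields the rows of $1$ and $y$ close exactly, and
$$\dot\Lambda_l=\sum_{i,j}\alpha_{li}w_{ij}(1-\lambda_{li})\Lambda_l\Lambda_j. \tag{2}$$

We draw the $\theta_{ji}$ independently from a law $\pi$. The center is uniform on $[-a,a]$ and independent of the steepness. We consider three laws for the steepness.

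- The *original law* of [1] takes $\alpha$ uniform on $[-a,a]$.
- The *signed law* takes $|\alpha|$ uniform on $[\beta a,a]$ and attaches a fair random sign. We set $\sigma=2$.
- The *positive law* takes $\alpha$ uniform on $[\beta a,a]$. We set $\sigma=1$.

When $\beta=1$, these last two laws have $|\alpha|=a$.

For the signed and positive laws, let $\Theta$ be the support of $\pi$. Let $\mathcal F$ consist of the finite sums $F=\sum_q w_q\Gamma_q$, where each $\Gamma_q$ is a conjunctive logistic function with parameters in $\Theta^m$, each $w_q\in\mathbb R^m$, and $\sum_q\|w_q\|_\infty\le1$. The $\Gamma_q$ need not belong to the dictionary. The worst-case error is
$$B^*(\psi)=\sup_{F\in\mathcal F}\ \min_K B(\psi,K,F).$$

| Law | $B^*>e^{-\ell}$ if | $B^*\le e^{-\ell}$ if |
|---|---|---|
| Signed | $N=o(2^m)$ | $N\ge2^m\exp(C\ell L^2)$ |
| Positive, $\beta<1$ | $\log N\le c\,m^{1-\beta}\ell^\beta L^{-2}$ | $\log N\ge C\,m^{1-\beta}\ell^\beta L^{2}$ |
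| Positive, $\beta=1$ | $N\le(m/\ell)^{c\ell}$ | $N\ge(m/\ell)^{C\ell}$ |

*Table 1. Summary of Theorems 2 and 4. Each entry holds with high probability.*

## 5 Uniform Closure of Random SILL Dictionaries: Step 1, Lower Bounds

We begin with the sampling model of [1, Section 6], in which the weights are also uniform on $[-a,a]$.

**Theorem 1.** *Draw the dictionary from the original law. Let $F$ be given by (1), with independent weights uniform on $[-a,a]$. Let $N\ge1$ and $\kappa\in(0,\infty]$ satisfy $\min(N,\kappa)=o(2^m)$. For each fixed $\varepsilon\in(0,1/2)$, with probability at least $1-2\varepsilon-o(1)$, every $K$ with entries of modulus at most $\kappa$ satisfies*
$$B(\psi,K,F)\ge \varepsilon^2a^2/200 .$$

Thus no matrix gives vanishing error when $N=o(2^m)$. With bounded entries, no dictionary size does. The factor $2^{-m}$ in [1] is the mean value of a conjunctive function, and it does not control the supremum of the residual. The pointwise product limit in [1, Theorem 1] is unaffected.

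For very large $N$, the obstruction comes from a rare function with one nearly flat factor. The signed and positive laws exclude such factors. They still impose a minimum size.

**Theorem 2.** *Each statement below holds with high probability, simultaneously for all matrices $K$. Here $e_1$ is the first coordinate vector.*

*(a) Under the signed law, if $N=o(2^m)$, then $B(\psi,K,e_1\Lambda_1)\ge\beta a/36$.*

*(b) Under the positive law with $\beta<1$, if $\log N\le c\,m^{1-\beta}\ell^\beta L^{-2}$, then every field (1) with $w\ne0$ satisfies*
$$B(\psi,K,F)>e^{-\ell}\max_{i,j}|w_{ij}|.$$

*(c) Under the positive law with $\beta=1$, if $N\le(m/\ell)^{c\ell}$, then $B(\psi,K,e_1\Lambda_1)>e^{-\ell}$.*

All these fields lie in the span of the dictionary, so the error comes entirely from the derivatives (2). The proofs are in Appendix A.

## 6 Uniform Closure of Random SILL Dictionaries: Step 2, Upper Bounds

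In this section $\pi$ is the signed or the positive law. As in [1], the main task is to approximate products of dictionary functions. We allow the whole dictionary to contribute to each approximation.

An *admissible factor* is a product of one or two scalar logistic functions of the same variable, with steepnesses allowed by $\pi$ and centers in $[-2a,2a]$. An *admissible product* is a function $g(y)=\prod_if_i(y_i)$ with admissible factors $f_i$.

We use the Hahn–Banach formula for the distance to a convex set $\mathcal C$ of continuous functions on a compact space:
$$\operatorname{dist}(g,\mathcal C)=\sup_{\|\nu\|\le1}\Big(\nu(g)-\sup_{h\in\mathcal C}\nu(h)\Big). \tag{3}$$
It therefore suffices to show that a measure which is small on the sampled functions is small on $g$.

### 6.1 From the sample to the average

Let $\Lambda$ be a fresh random conjunctive function, and put $n=N\sigma^{-m}$.

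**Lemma 1.** *If $n\ge m^{10}$, then with high probability every measure $\nu$ on $X$ with $\|\nu\|\le1$ satisfies*
$$\sigma^m\,\mathbb E|\nu(\Lambda)|\le\frac1n\sum_j|\nu(\Lambda_j)|+n^{-1/3}.$$

### 6.2 From the average to every product

For a bounded function $h$ on $\Theta$, define the mixture
$$Mh=\sigma\int h(\theta)\lambda_\theta\,d\pi(\theta).$$
Under the signed law $M1=1$, because $\lambda(t)+\lambda(-t)=1$. This is the mean value $1/2$ observed in [1].

**Lemma 2.** *There is $A=A(a,\beta)\ge2$ such that every admissible factor $f$ and integer $k\ge1$ admit a real $h_k$ with $\|h_k\|\le A^k$ and $\|f-Mh_k\|\le4^{-k}$.*

Multiplying $m$ such mixtures would cost $A^{km}$. We avoid this cost by starting from a mixture with density at most $1$ whose deficit from $1$ can be compared with that of $f$.

**Lemma 3.** *Every admissible factor $f$ admits $r=Mh_0$ with $0\le h_0\le1$, $0\le r\le1$ and*
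$$1-r\le Q(1-f+\tau),\qquad 1-f\le Q'(1-r+\tau).$$
*Here $Q,Q'\ge1$. The pair $(Q,Q')$ is $(C,CL)$ for the signed law, $(C\tau^{\beta-1},CL)$ for the positive law with $\beta<1$, and $(C,C)$ for the positive law with $\beta=1$.*

We then continue analytically from $r$ to $f$, using a single complex variable for all $m$ coordinates.

**Lemma 4.** *If $\|\nu\|\le1$ and $\sigma^m\mathbb E|\nu(\Lambda)|\le\eta\le1$, then every admissible product $g$ satisfies*
$$|\nu(g)|\le e^{11\ell}\,\eta^{\,c/(QQ'L)}.$$

Lemmas 1, 3 and 4 are proved in Appendix A, and Lemma 2 in Appendix B.

**Theorem 3.** *Suppose $\log n\ge C\ell QQ'L$. With high probability, every admissible product is within $e^{-4\ell}$, uniformly on $\mathbb R^m$, of a sum $\sum_jc_j\Lambda_j$ with all $|c_j|\le e^{-2\ell}$.*

*Proof.* Since $\ell L\ge\log m$, a large $C$ gives $n\ge\max(m^{10},e^{3\ell})$. Assume the event of Lemma 1. By (3), the distance from $g$ to the stated sums is
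$$\sup_{\|\nu\|\le1}\Big(\nu(g)-e^{-2\ell}\sum_j|\nu(\Lambda_j)|\Big).$$
Since $\|g\|\le1$, the bracket can be positive only if $\sum_j|\nu(\Lambda_j)|\le e^{2\ell}$. Lemma 1 then allows $\eta=2n^{-1/3}$ in Lemma 4. For large $C$, this gives $|\nu(g)|\le e^{-4\ell}$. ∎

### 6.3 Error of the final model

**Theorem 4.** *Suppose $N$ satisfies the condition in the last column of Table 1. With high probability, every $F\in\mathcal F$ admits a matrix $K$ with entries of modulus at most $2$ and $B(\psi,K,F)\le e^{-\ell}$.*

*Proof.* By Lemma 3, the conditions in the table are the hypothesis of Theorem 3. By convexity it suffices to treat $F=w\Gamma$ with $\|w\|_\infty\le1$. Theorem 3 applies to $\Gamma$ and so handles the rows of $y$.

The function $z\mapsto\Lambda_l(y+zw)$ is holomorphic and bounded by $1$ for $|\operatorname{Im}z|\le\pi/(2a)$. By Cauchy's estimate, its second derivative on the real line is at most $C$, independently of $m$. With $t=e^{-2\ell}\le a$, it follows that
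$$\Big\|\dot\Lambda_l-\frac{\Gamma\,\Lambda_l(\cdot+tw)-\Gamma\,\Lambda_l}{t}\Big\|\le Ct .$$
Both terms in the numerator are admissible products. Replace them by the sums from Theorem 3. The resulting row has entries of modulus at most $2$, and its error is at most $Ct+2e^{-4\ell}/t\le e^{-\ell}$. ∎

Fixing $\ell$ in Table 1 gives the three sizes stated in the abstract. Taking $\ell$ proportional to $m$ shows when the exponential decay proposed in [1] can be obtained.

**Corollary 1.** *Fix $\eta>0$. Under the signed or positive law, $N\ge(\sigma+\eta)^m$ gives $B^*\le e^{-c_\eta m}$ with high probability, for some $c_\eta>0$. No bound of this form holds if $N=o(2^m)$ under the signed law, or if $N=e^{o(m)}$ under the positive law.*

*Proof.* The quantity $\tau QQ'L$ tends to zero with $\tau$. Apply Theorems 4 and 2 with $\ell=\tau m$ and a sufficiently small fixed $\tau$. ∎

**Corollary 2.** *Draw at least $(2+\eta)^m$ functions from the original law, and fix $\beta>0$ with $(2+\eta)(1-\beta)>2$. Discard every function that has a steepness of modulus below $\beta a$. With high probability, the remaining dictionary has exponentially small $B^*$ over the class $\mathcal F$ of the signed law.*

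*Proof.* Each function survives independently with probability $(1-\beta)^m$. With high probability, the number of survivors is at least half its mean. Given their indices, the survivors are independent draws from the signed law. Apply Corollary 1. ∎

## 7 Conclusion

For random SILL dictionaries on $\mathbb R^m$, additional measurements raise the cost of uniform closure. At a fixed small worst-case error over $\mathcal F$, a dictionary of $N$ functions supports about $\log_2N$ measurements under the signed law. It supports $(\log N)^{1/(1-\beta)+o(1)}$ under the positive law with $\beta<1$, and a power of $N$ when the steepness is positive and common.

A factor $L^4$ remains between the two bounds on $\log N$ in the middle row of Table 1. Our upper bounds restrict to any subset of $\mathbb R^m$, but the lower bounds need not. Finally, the results concern the row-wise residual of [1]. The operator norm of $K$ may grow with $N$, so they do not by themselves give long-time prediction bounds.

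## Appendix A: Proofs of Theorems

We start with two observations used in the lower bounds.

First, if $B<\infty$, the row of $\Lambda_l$ has no term linear in $y$, since all its other terms are bounded. Its residual is therefore
$$R=\dot\Lambda_l-c_0-\sum_jc_j\Lambda_j .$$
This function extends continuously to $X$, so $|T(R)|\le\|T\|B$ for every measure $T$ on $X$.

Second, put $x=\lambda_{l1}(y_1)$. Let $\Delta_l$ be the measure in $y_1$ with weights $-1,3,-3,1$ at the points where $x=0,\frac13,\frac23,1$. Then
$$\|\Delta_l\|=8,\qquad \Delta_l(1)=\Delta_l(x)=0,\qquad \Delta_l\big(x^2(1-x)\big)=-\tfrac29 .$$
We write $\omega_{li}=\operatorname{sign}(\alpha_{li})\cdot\infty$ for the end of the line at which $\lambda_{li}=1$.

### Proof of Theorem 1

Put $U_j=|\alpha_{j2}|/a$, and let $l$ minimize $U_j$. With $z=\mu_{l2}+1/\alpha_{l2}$, define
$$T=\Delta_l\otimes(\delta_{\omega_{l2}}-\delta_z)\otimes\bigotimes_{i\ge3}\delta_{\omega_{li}} .$$
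Then $\|T\|=16$ and $T(1)=T(\Lambda_l)=0$.

By (2), $T(\dot\Lambda_l)$ is linear in the weights. The coefficient of $w_{1l}$ has modulus
$$\tfrac29\big(1-\lambda(1)^2\big)|\alpha_{l1}|\ge|\alpha_{l1}|/10.$$
We have $|\alpha_{l1}|\ge\varepsilon a$ with probability $1-\varepsilon$. Conditioning on everything except $w_{1l}$ then gives
$$\mathbb P\big(|T(\dot\Lambda_l)|\ge\varepsilon^2a^2/10\big)\ge1-2\varepsilon .$$

Let $S=\sum_{j\ne l}|T(\Lambda_j)|$. The term $j$ vanishes unless $\alpha_{ji}$ and $\alpha_{li}$ have equal signs for all $i\ge3$. Given the second-coordinate parameters, this event has probability $2^{2-m}$. Hence $\mathbb P(S>0)\le4N2^{-m}$.

For either sign of $\alpha_{j2}$,
$$|\lambda_{j2}(\omega_{l2})-\lambda_{j2}(z)|\le e^{2a^2}e^{-U_j/U_l}.$$
For $N\ge2$,
$$\mathbb E\sum_{j\ne l}e^{-U_j/U_l}=N(N-1)\int_0^1(1-u)^{N-2}\int_u^1e^{-v/u}\,dv\,du\le1,$$
because the inner integral is at most $u$. Thus $\mathbb ES\le32e^{2a^2}2^{-m}$ for every $N$.

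Combining the two estimates, with the convention $\infty\cdot0=0$,
$$\mathbb P\big(\kappa S>\varepsilon^2a^2/50\big)\le C\varepsilon^{-2}\min(N,\kappa)2^{-m}=o(1).$$
The theorem follows from $16B\ge|T(\dot\Lambda_l)|-\kappa S$. ∎

### Proof of Theorem 2(a)

Take $T=\Delta_1\otimes\bigotimes_{i\ge2}\delta_{\omega_{1i}}$. It annihilates $1$ and $\Lambda_1$. With probability at least $1-N2^{1-m}$, it annihilates every other $\Lambda_j$ too. Then $8B\ge|T(\dot\Lambda_1)|=\frac29|\alpha_{11}|\ge\frac29\beta a$. ∎

### Proof of Theorem 2(b)

Choose $t_0$ with $\lambda(t_0)=1-\tau/8$, so that $0<t_0\le L+3$. Define $z^l\in\mathbb R^m$ by $z^l_i=\mu_{li}+t_0/\alpha_{li}$. Then
$$\Lambda_l(z^l)=(1-\tau/8)^m\ge e^{-\ell/4}.$$
Let $Z_l$ be the union of the $m$ coordinate lines through $z^l$, and put
$$S=\sum_l\sum_{j\ne l}\sup_{Z_l}\Lambda_j .$$

*The overlap $S$ is small.* Fix $j\ne l$. The factors $\lambda_{ji}(z^l_i)$ are independent across $i$, and each is at most $\lambda(t_0\alpha_{ji}/\alpha_{li}+2a^2)$. With probability at least $c/L^2$, the ratio $\alpha_{ji}/\alpha_{li}$ is at most $\beta+1/L$. The factor is then at most $\lambda(\beta L+C)\le1-c\tau^\beta$. Its mean is therefore at most $1-c\tau^\beta/L^2$.

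Along each line of $Z_l$, all but one of these factors are constant. Hence
$$\mathbb ES\le N^2me^{-D},\qquad D=c\,m\tau^\beta L^{-2}=c\,m^{1-\beta}\ell^\beta L^{-2}.$$
Since $\beta<1$, we have $D/\log m\to\infty$, and $D\ge5\ell$ if $\tau_0$ is small. If $N\le e^{D/8}$, Markov's inequality gives $S\le e^{-D/2}$ with high probability. The rest of the proof is deterministic.

*Small overlap prevents closure.* Rescale $w$ and $K$ so that the largest weight has modulus $|w_{il}|=1$, and suppose $B\le e^{-\ell}$. Consider row $l$. Evaluating at $(-\infty,\dots,-\infty)$ gives $|c_0|\le1$.

At each $z^j$, all components of $F$ have modulus at most $1+S\le2$, so $|\dot\Lambda_l|\le2ma$. Evaluate $R$ at the point $z^j$ for which $c_*=|c_j|$ is largest among $j\ge1$. This gives $c_*(e^{-\ell/4}-S)\le2ma+2$, and so $c_*\le Cme^{\ell/4}$.

Now restrict $R$ to the line through $z^l$ in direction $i$. For large $m$, the terms with $j\ne l$ in (2) and in $\sum_jc_j\Lambda_j$ contribute at most $(ma+c_*)S\le e^{-\ell}$. The remaining terms form a cubic in $\lambda_{li}(y_i)\in(0,1)$. Its leading coefficient has modulus
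$$\alpha_{li}(1-\tau/8)^{2(m-1)}\ge\beta a\,e^{-\ell/2}.$$
By Chebyshev's theorem, a monic cubic has supremum norm at least $1/32$ on $[0,1]$. Thus $B\ge\beta ae^{-\ell/2}/32-e^{-\ell}>e^{-\ell}$, a contradiction. ∎

### Proof of Theorem 2(c)

We use a dimension count, in the manner of [10], on low-dimensional faces of $X$. Put $b=\mathbb E\lambda_\theta(0)^2$ and $\xi_i=\lambda_{1i}(0)^2-b$ for $i\ge2$. These variables are independent, centered, atomless and bounded by $1$.

Let $1\le k\le\ell$. For each $k$-element set $J\subset\{2,\dots,m\}$, define a product measure $T_J$. It equals $\Delta_1$ in coordinate $1$, equals $\delta_0-b\delta_\infty$ in the coordinates of $J$, and equals $\delta_\infty$ elsewhere. Then $\|T_J\|\le8\cdot2^k$, $T_J(1)=T_J(\Lambda_1)=0$, and
$$T_J(\dot\Lambda_1)=-\tfrac{2a}9v_J,\qquad v_J=\prod_{i\in J}\xi_i .$$

The vectors $(T_J(\Lambda_j))_J$ with $j\ge2$ span a space $W$ of dimension less than $N$. This space is independent of $v=(v_J)_J$. The coordinates of $v$ are centered and uncorrelated, with variance at most $1$. Hence the orthogonal projection onto $W$ satisfies $\mathbb E|P_Wv|^2\le N$.

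Choose $c_1\in(0,1)$ with $\mathbb P(|\xi_i|\ge c_1)\ge3/4$. With high probability at least $m/2$ indices have $|\xi_i|\ge c_1$, and then
$$|v|^2\ge H:=\big(c_1^2m/(2k)\big)^k .$$
For small $\tau_0$ we have $\sqrt H\ge(m/k)^{k/4}\to\infty$. If $N\le\sqrt H$, Markov's inequality gives $\operatorname{dist}(v,W)^2\ge H/2$ with high probability.

There are at most $(em/k)^k$ sets $J$, so for every $K$,
$$(em/k)^k\,(8\cdot2^kB)^2\ge\sum_JT_J(R)^2\ge(2a/9)^2H/2 .$$
Thus $B\ge e^{-C_1k}$ for a constant $C_1\ge1$. Take $k=\lfloor\ell/(2C_1)\rfloor$. Then $B>e^{-\ell}$ and $\sqrt H\ge(m/\ell)^{c\ell}$. ∎

### Proof of Lemma 1

Let $\varepsilon_j$ be independent random signs. Symmetrization, followed by the contraction principle for the absolute value [13, Chapter 11], gives
$$\mathbb E\sup_{\|\nu\|\le1}\Big(\mathbb E|\nu(\Lambda)|-\frac1N\sum_j|\nu(\Lambda_j)|\Big)\le\frac2N\,\mathbb E\Big\|\sum_j\varepsilon_j\Lambda_j\Big\| .$$

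Every $\lambda_\theta$ with $\theta\in\Theta$ is $a$-Lipschitz. It is within $1/(mN)$ of its limit when $|y|\ge a+\log(mN)/(\beta a)$. So there is a fixed grid of at most $(CmN)^{2m}$ points in $X$ such that rounding to the grid changes every possible $\Lambda_j$ by at most $1/N$.

At each point, $\sum_j\varepsilon_j\Lambda_j$ has independent centered terms bounded by $1$. Its variance is at most $N\,\mathbb E\Lambda(y)\le n$. For $G$ such sums, Bernstein's maximal inequality [13, Chapter 2] bounds the expected largest modulus by $\sqrt{2nH}+H$, where $H=\log(2G)$. For our grid, $H\le Cm(m+\log n)\le Cn^{1/5}$.

After multiplication by $\sigma^m$, the expected supremum above is at most
$$\frac2n\big(1+\sqrt{2nH}+H\big)\le Cn^{-2/5}.$$
The supremum is nonnegative. By Markov's inequality, the lemma fails with probability at most $Cn^{-1/15}$. ∎

### Proof of Lemma 3

Put $u_\alpha(y)=\min(1,e^{-\alpha y})$. For $0<\alpha\le a$ and $|\mu|\le2a$, we have $1-\lambda_{(\alpha,\mu)}\asymp u_\alpha$. If all steepnesses of $f$ are positive and $\gamma$ is the smallest, it follows that $1-f\asymp u_\gamma$.

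*Positive law.* Take $h_0=1$. Then
$$1-r\le Cu_{\beta a}\le Cu_\gamma^\beta\le C\tau^{\beta-1}(u_\gamma+\tau),$$
which is the first inequality.

If $\beta ay>L$, then $1-f\le C\tau$. Otherwise, every $\alpha\le\beta a(1+1/L)$ satisfies $u_\alpha(y)\ge u_\gamma(y)/e$. These steepnesses have probability at least $c/L$, and probability $1$ when $\beta=1$. This gives the second inequality.

*Signed law.* Suppose first that all steepnesses of $f$ are positive. Put
$$E=\{\theta\in\Theta:|\alpha+\gamma|\le\gamma/L\},\qquad h_0=1-\mathbf 1_E.$$
Then $\pi(E)\ge c/L$. Since $M1=1$ and the steepnesses in $E$ are negative,
$$1-r=M\mathbf 1_E\asymp\int_Eu_{|\alpha|}\,d\pi .$$
If $\gamma y\le L$, then $u_{|\alpha|}(y)\asymp u_\gamma(y)$ on $E$. If $\gamma y>L$, both quantities are at most $e\tau$. This proves both inequalities.

If all steepnesses of $f$ are negative, reflect $y$. If $f$ has steepnesses of opposite signs, then $f\le\lambda(2a^2)<1$ everywhere, and $h_0=r=1/2$ works. ∎

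### Proof of Lemma 4

Fix one factor $f$ of $g$. Take $r=Mh_0$ from Lemma 3 and $h_k$ from Lemma 2. With $k_0=\lceil\log_2(1/\tau)\rceil$, define for complex $|s|\le2$
$$f_s=(1-s)r+sf+\sum_{k>k_0}(s^k-s)\,M(h_k-h_{k-1}).$$
The series converges uniformly, with norm at most $\sum_{k>k_0}2^{k+1}\cdot5\cdot4^{-k}\le10\tau$. Thus $f_s$ is holomorphic in $s$, and $f_1=f$.

*A large disc.* Let $\mathcal D$ be the disc with diameter $[s_-,s_+]$, where $s_-=-1/Q'$ and $s_+=1+1/Q$. It lies in $|s|\le2$. At $s_-$ and $s_+$, the function $(1-s)r+sf$ takes the real values
$$g_-=r+\frac{r-f}{Q'},\qquad g_+=f+\frac{f-r}{Q}.$$
By Lemma 3, both lie in $[-1,1+\tau]$. Elsewhere on $\mathcal D$ it equals $\frac12(g_++g_-)+\frac\zeta2(g_+-g_-)$ for some $|\zeta|\le1$. This has modulus at most $\max(|g_-|,|g_+|)$. Hence $\|f_s\|\le1+11\tau$ on $\mathcal D$.

*A small disc.* For $|s|\le s_0:=\tau A^{-k_0}$, telescoping gives
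$$f_s=M\Big[(1-s)h_0+sh_{k_0}+\sum_{k>k_0}s^k(h_k-h_{k-1})\Big].$$
The bracket has norm at most $(1+\tau)+\tau+2\sum_{k\ge2}\tau^k\le1+3\tau$.

*Interpolation.* Apply this construction to each factor $f_i$, and put $p(s)=\nu\big(\prod_if_{i,s}(y_i)\big)$. Then $p(1)=\nu(g)$, and $|p|\le e^{11\ell}$ on $\mathcal D$. For $|s|\le s_0$, Fubini's theorem gives
$$|p(s)|\le(1+3\tau)^m\sigma^m\,\mathbb E|\nu(\Lambda)|\le e^{3\ell}\eta .$$

Map $\mathcal D$ onto the unit disc by the Möbius transformation $\phi$ defined by
$$\frac{1+\phi(s)}{1-\phi(s)}=\frac{(s-s_-)\,s_+}{(s_+-s)\,|s_-|}.$$
Then $\phi(0)=0$. At $s=1$ the right side is $(1+Q)(1+Q')$, so $\phi(1)\ge3/5$ and $1-\phi(1)\ge2/(5QQ')$. By the Schwarz lemma, $\phi^{-1}$ maps $|\zeta|\le s_0/2$ into $|s|\le s_0$. Hadamard's three-circles theorem, applied to $p\circ\phi^{-1}$, gives
$$|p(1)|\le e^{11\ell}\eta^\vartheta,\qquad \vartheta=\frac{\log(1/\phi(1))}{\log(2/s_0)}\ge\frac{c}{QQ'L}.\qquad∎$$

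## Appendix B: Mixtures of Scalar Logistic Functions

We prove Lemma 2. After a reflection if necessary, $f$ has a positive steepness, so $f(-\infty)=0$. We use only densities supported on $\Theta^+=[\beta a,a]\times[-a,a]$. On this set $\sigma\pi$ is the uniform probability measure $\pi^+$.

Let $\nu$ be a measure on $[-\infty,\infty]$ with $\|\nu\|\le1$. Put $G(\theta)=\nu(\lambda_\theta)$ and $\eta=\int|G|\,d\pi^+$. We will show that
$$|\nu(f)|\le Ce^{-k}+C^k\sqrt\eta\qquad\text{for all }k\ge1. \tag{4}$$
By (3), the distance from $f$ to the mixtures with $\|h\|\le H$ is then at most
$$\sup_{\eta\ge0}\big(Ce^{-k}+C^k\sqrt\eta-H\eta\big)\le Ce^{-k}+C^{2k}/H.$$
Taking $H=(eC^2)^k$, and replacing $k$ by a large fixed multiple, proves the lemma.

**Step 1: $G$ is small near $\Theta^+$.** For complex $(\alpha,\mu)$ near $\Theta^+$ and real $y$, the number $t=\alpha(y-\mu)$ satisfies $|\operatorname{Im}t|\le1+|\operatorname{Re}t|$. The function $\lambda$ is holomorphic and bounded on this region. So $G$ is holomorphic and bounded by $C$ on a fixed neighborhood of $\Theta^+$.

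Expand $G$ in orthonormal tensor Legendre polynomials, using the variable $\mu$ alone if $\beta=1$. By analyticity, a coefficient of total degree $d$ has modulus at most $C\varrho^{-d}$ for a fixed $\varrho>1$. Its modulus is also at most $(d+1)\eta$. It is therefore at most $C\sqrt{(d+1)\eta}\,\varrho^{-d/2}$.

On the product of the Bernstein ellipses with parameter $\varrho^{1/4}$, the corresponding polynomial is bounded by $(d+1)\varrho^{d/4}$. Summing the series gives $|G|\le C\sqrt\eta$ there.

**Step 2: polynomials in one logistic function.** Fix $\gamma\in[\beta a,a]$ and put $x=\lambda(\gamma y)$. With $\zeta=1-e^{\gamma\mu}$ and $\mu$ near $0$,
$$\lambda(\gamma(y-\mu))=\frac{x}{1-\zeta(1-x)}=\sum_{j\ge0}\zeta^jx(1-x)^j .$$
Step 1 and Cauchy's estimate give $|\nu(x(1-x)^j)|\le C^{j+1}\sqrt\eta$.

Let $P$ be a polynomial of degree $d$ with $P(0)=0$. Its coefficients in the basis $x(1-x)^j$ have absolute sum at most $C^d\|P\|_{[0,1]}$. This follows from Bernstein's growth bound for polynomials and Cauchy's estimate on $|1-x|=2$. Hence
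$$|\nu(P(x))|\le C^d\|P\|_{[0,1]}\sqrt\eta .$$

**Step 3: smooth functions of $x$.** Suppose $\varphi\in C^k[0,1]$ satisfies
$$\varphi(0)=0,\qquad\|\varphi\|\le W,\qquad\|\varphi^{(k)}\|\le W(Ck)^k. \tag{5}$$
For $d\ge2k$, Jackson's theorem [14, Chapter 4] provides a polynomial of degree at most $d$ within $(C/d)^k\|\varphi^{(k)}\|$ of $\varphi$. Take $d$ to be a large fixed multiple of $k$, and subtract the polynomial's value at $0$. Step 2 then gives
$$|\nu(\varphi(x))|\le W\big(2e^{-k}+C^k\sqrt\eta\big). \tag{6}$$

**Step 4: decomposition of $f$.** Put $b=e^{2a^2}$, and fix $Y>0$ with $e^{-\beta aY}\le1/(8b)$. Let $\alpha,\alpha'$ be the steepnesses of $f$. Geometric series give
$$f(y)=\sum_{p,q\ge0}c^\pm_{pq}\,e^{-(p|\alpha|+q|\alpha'|)|y|}\quad\text{for }\pm y\ge Y,$$
with $|c^\pm_{pq}|\le b^{p+q}$ and $c^-_{00}=0$. If $f$ is a single logistic function, only $q=0$ occurs.

We use cutoffs of the Ehrenpreis–Hörmander type [15, Chapter 1]. Let $\chi_+$ be the indicator of $[Y,\infty)$ convolved with $k+1$ uniform densities on $[0,1/(k+1)]$. It is $C^k$, vanishes below $Y$, equals $1$ above $Y+1$, and satisfies $|\chi_+^{(j)}|\le(4k)^j$ for $j\le k$. Put $\chi_-(y)=\chi_+(-y)$ and $\chi_0=1-\chi_+-\chi_-$. Then, with uniform convergence,
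$$f=\chi_0f+\sum_\pm\sum_{p,q}\chi_\pm\,c^\pm_{pq}\,e^{\mp(p|\alpha|+q|\alpha'|)y}.$$

For each term with $p+q>0$, choose
$$\gamma=\frac{p|\alpha|+q|\alpha'|}{p+q}\in[\beta a,a].$$
For the other terms choose $\gamma=a$. In the variable $x=\lambda(\gamma y)$, every term has the form
$$\varphi(x)=\chi\Big(\gamma^{-1}\log\frac{x}{1-x}\Big)\,g(x),$$
and it vanishes at $x=0$.

In the tail terms, $g(x)=c^\pm_{pq}\big((1-x)/x\big)^{\pm(p+q)}$. The ratio $((1-x)/x)^{\pm1}$ is at most $1/(8b)$ on the support of the cutoff. Its modulus is at most $1/(4b)$ within a fixed complex distance of that support. There $g$ is holomorphic and bounded by $W=4^{-p-q}$. For $\chi_0f$ the same holds with $W=1$, since $f$ is holomorphic and bounded by $1$ on a fixed strip around the real axis.

It remains to check the derivative bound in (5) at a point $x_0$. If the cutoff is locally constant there, Cauchy's estimate for $g$ suffices. Otherwise $x_0$ lies in a fixed compact subset of $(0,1)$. Replace $\chi$ by its Taylor polynomial of degree $k$ at the corresponding point $y_0$. This leaves $\varphi^{(k)}(x_0)$ unchanged, and the polynomial has modulus at most $e^{Ck|y-y_0|}$. Cauchy's estimate on a circle of fixed radius now gives
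$$|\varphi^{(k)}(x_0)|\le k!\,C^kW\le W(Ck)^k .$$

Thus (6) applies to every term. The sum of the bounds $W$ is an absolute constant, so summing proves (4). ∎
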